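# THE WIDEST NORMAL ZONE FOR THE UPPER TAIL OF A SELF-NORMALIZED I.I.D. SUM WITH FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $S_n/V_n$ be the self-normalized sum of i.i.d. random variables with mean zero and finite positive variance. We ask for which sequences $x_n$ the relation $P(S_n\ge xV_n)\sim 1-\Phi(x)$ can hold uniformly in $0\le x\le x_n$. Under a finite fourth moment it is known to break down at or before order $n^{1/4}$. We show that it holds for some distribution if and only if $x_n=O(\sqrt{n/\ln n})$. Zones of this width require heavy tails, and there is a critical moment $p^*\approx3.703$. Every zone of width $O(\sqrt{n/\ln n})$ is attained by a distribution with $P(|X|>t)=O(t^{-p^*})$, whereas $E(X^+)^{p^*}<\infty$ forces $\liminf x_n/n^{1/4}=0$. Under a finite $p$th moment, $p^*\le p\le4$, we also find the best exponent attainable along subsequences.

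*AMS subject classifications.* Primary 60F10; secondary 60G50, 62E20.

*Key words and phrases.* Self-normalized sum, Cramér-type large deviation, zone of normal attraction, critical moment, Phragmén–Lindelöf principle.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with $EX=0$ and $0<\sigma^2=EX^2<\infty$. Write

$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad \rho_n(x)=\frac{P(S_n\ge xV_n)}{1-\Phi(x)}.$$

We call a nonnegative sequence $x_n$ a *normal zone* for $X$ if

$$\sup_{0\le x\le x_n}|\rho_n(x)-1|\to0. \tag{1.1}$$

For the standardized sum $S_n/(\sigma\sqrt n)$, such zones are the subject of Linnik's theory [see Ibragimov and Linnik (1971)]. There, a wider zone calls for lighter tails and for more moments in common with the normal law.

Self-normalization lowers the moment requirement. Shao (1999) proved (1.1) for $x_n=o(n^{\delta/(4+2\delta)})$ when $E|X|^{2+\delta}<\infty$, $0<\delta\le1$. Jing, Shao and Wang (2003) obtained a quantitative theorem for independent summands. In the i.i.d. case it gives an absolute constant $A$ such that

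$$|\ln\rho_n(x)|\le A\Delta_{n,x},\qquad \Delta_{n,x}=\frac{(1+x)^2}{\sigma^2}\,EX^2\min\Big(1,\frac{(1+x)|X|}{\sigma\sqrt n}\Big), \tag{1.2}$$

whenever $\Delta_{n,x}\le(1+x)^2/A$. Chistyakov and Götze (2004) showed that their error bounds are sharp in general. Liu, Shao, Shi and Xu (2026) proved an analogous bound, and its sharpness, for the maximum of the partial sums.

Sharpness of this kind concerns the least favorable distributions, and others do better. Chistyakov and Götze (2003) studied Linnik-type zones under symmetry. Wang (2005, 2011) and Gao, Shao and Shi (2022) isolated the effect of skewness. By Sang and Ge (2017), if $EX^4<\infty$, then

$$\rho_n(x)=\exp\Big(-\frac{x^3EX^3}{3\sigma^3\sqrt n}-\frac{x^4EX^4}{12\sigma^4n}\Big)(1+o(1)) \tag{1.3}$$

for $x=O(n^{1/4})$. So every $x_n=o(n^{1/4})$ is a normal zone if, in addition, $EX^3=0$. To our knowledge no wider zone has been obtained for any distribution. Since the second term in (1.3) cannot vanish, one might expect that none exists.

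The purpose of this paper is to determine how far (1.1) can be extended. The exact limit is $\sqrt{n/\ln n}$, up to an arbitrary constant factor. Moreover, the role of the tails is the reverse of that in Linnik's theory: a zone $n^\gamma$ with $\gamma\ge1/4$ is possible only if the moment of order $p^*\approx3.703$ is *infinite*.

Our examples rest on a cancellation between the two tails of $X$. The closest precedent we know is the stable case, of index less than 2. There Logan, Mallows, Rice and Shepp (1973) and Shao (1997) found a Gaussian-type exponent that depends on the balance between the tails. Here the index exceeds 2, and the cancellation must be exact up to an exponentially small error.

Section 2 contains the statements. Section 3 derives them from five propositions. After two lemmas in Section 4, the propositions are proved in Sections 5–9.

## 2. Main results

All distributions of $X$ below have mean zero and finite positive variance. For $\varepsilon>0$, put

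$$z_n(\varepsilon)=\inf\{x\ge0:|\ln\rho_n(x)|>\varepsilon\},$$

with $\ln0=-\infty$. A normal zone satisfies $x_n\le z_n(\varepsilon)$ eventually, for each $\varepsilon$. Conversely, if $x_n<z_n(\varepsilon)$ eventually for each $\varepsilon$, then $x_n$ is a normal zone. Let

$$M(b)=Ee^{bX-b^2X^2/2},\qquad \tau=\liminf_{b\downarrow0}\,b^2\ln\frac1{|M(b)-1|}.$$

**THEOREM 2.1.** *For every distribution of $X$ we have $0\le\tau<\infty$, and for every $\varepsilon>0$,*

$$\lim_{n\to\infty}z_n(\varepsilon)\sqrt{\frac{\ln n}{n}}=\sigma\sqrt\tau. \tag{2.1}$$

The next theorem shows that the limit can be any positive number. Define $p^*$ as the root in $(3,4)$ of

$$\int_0^\infty u^{3-p}(u^2-3u+1)e^{u-u^2/2}\,du=0. \tag{2.2}$$

Lemma 4.1 shows that this root exists and is unique. Its numerical value, $p^*\approx3.703$, is not used in the proofs.

**THEOREM 2.2.** *Let $2<\alpha\le p^*$ and $c_0>0$. There is a distribution with $\sigma\sqrt\tau=c_0$ such that*

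$$0<\lim_{t\to\infty}t^\alpha P(X>t)<\infty,\qquad P(X<-t)=O(t^{-\alpha}). \tag{2.3}$$

*For this distribution, $c\sqrt{n/\ln n}$ is a normal zone if $0<c<c_0$, and is not one if $c>c_0$.*

The restriction $\alpha\le p^*$ is exact.

**THEOREM 2.3.** *If $E(X^+)^{p^*}<\infty$, then for every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\frac{z_n(\varepsilon)}{n^{1/4}}\le\Big(\frac{12\,\varepsilon\,\sigma^4}{EX^4}\Big)^{1/4}, \tag{2.4}$$

*where the right side is zero if $EX^4=\infty$. In particular, every normal zone satisfies $\liminf x_n/n^{1/4}=0$.*

By (1.3), equality holds in (2.4) when $EX^4<\infty$ and $EX^3=0$. The three theorems give the following dichotomy.

**COROLLARY 2.1.** (i) *Let $2\le p<p^*$. A sequence $x_n$ is a normal zone for some distribution with $E|X|^p<\infty$ if and only if $x_n=O(\sqrt{n/\ln n})$.*

(ii) *Let $p\ge p^*$. The sequence $n^\gamma$ is a normal zone for some distribution with $E|X|^p<\infty$ if and only if $\gamma<1/4$.*

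Thus the best exponent jumps from $1/2$ to $1/4$ at $p^*$. Along subsequences it decreases continuously instead. Put

$$\gamma(p)=\frac12-\frac{p-p^*}{p(4-p^*)},\qquad p^*\le p\le4,$$

so that $\gamma(p^*)=1/2$ and $\gamma(4)=1/4$.

**THEOREM 2.4.** *Let $p^*\le p\le4$. If $E|X|^p<\infty$, then $z_n(\varepsilon)=O(n^{\gamma(p)})$ for every $\varepsilon>0$. Conversely, for each $\gamma<\gamma(p)$ there are a distribution with $E|X|^p<\infty$ and integers $n_k\to\infty$ such that*

$$\sup_{0\le x\le n_k^\gamma}|\rho_{n_k}(x)-1|\to0.$$

In particular, the lower limit in (2.4) cannot be replaced by an upper limit.

**REMARK 2.1.** Taking $\alpha$ close to 2 in Theorem 2.2 shows that, for any $\delta>0$, the condition $E|X|^{2+\delta}<\infty$ is not necessary for the upper-tail conclusion of Shao (1999). Also, (1.2) has no converse for a fixed distribution. In our examples, at $x=(c_0/2)\sqrt{n/\ln n}$, we have $\ln\rho_n(x)\to0$, while $\Delta_{n,x}$ is at least of order $n(\ln n)^{-\alpha/2}$.

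**REMARK 2.2.** Only one tail can have a wide zone. The function $1-e^{-u^2/2}\cosh u$ is nonnegative and is asymptotic to $u^4/12$ at zero. Hence $2-M(b)-M(-b)\ge cb^4$ for small $b$. By Proposition 3.1 below, a normal zone common to $X$ and $-X$ is $o(n^{1/4})$. Li, Liu, Shao, Shi and Xu (2026) use a related comparison of two signed transforms for the self-normalized central limit theorem.

## 3. Proof of the main results

The letters $C$ and $c$ stand for positive constants that may change from line to line. They may depend on the distribution and on fixed parameters, but not on $n$ or $b$. Set

$$G(u)=e^{u-u^2/2},\qquad \eta(b)=EX^2\min(1,|bX|),\qquad m^*(b)=\max_{0\le t\le b}|M(t)-1|.$$

We have $M(0)=1$, $M'(0)=0$ and $G''(u)=(u^2-2u)G(u)$. Therefore, as $b\downarrow0$,

$$|M''(b)|\le C\eta(b)\to0,\qquad M(b)-1=o(b^2). \tag{3.1}$$

For complex $b$ with $|\arg b|<\pi/4$,

$$\sup_{t\in\mathbb R}|G(bt)|=\exp\Big(\frac{(\operatorname{Re}b)^2}{2\operatorname{Re}(b^2)}\Big), \tag{3.2}$$

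so $M$ is analytic in this sector. Since $M(b)\to P(X=0)<1$ as $b\to+\infty$, it is not identically 1 on any interval. Consequently

$$\beta_n(\varepsilon)=\min\{b>0:n|\ln M(b)|=\varepsilon\}$$

exists for large $n$, and

$$\beta_n(\varepsilon)\to0,\qquad n\beta_n^2(\varepsilon)\to\infty,\qquad m^*(\beta_n(\varepsilon))\sim\varepsilon/n. \tag{3.3}$$

The first proposition reduces the problem to the behavior of $M$ near zero.

**PROPOSITION 3.1.** *If $0<\varepsilon_1<\varepsilon<\varepsilon_2$, then*

$$(1+o(1))\,\sigma\sqrt n\,\beta_n(\varepsilon_1)\le z_n(\varepsilon)\le(1+o(1))\,\sigma\sqrt n\,\beta_n(\varepsilon_2).$$

The other four describe how flat $M$ can be.

**PROPOSITION 3.2.** *We have $0\le\tau<\infty$, and $b^2\ln m^*(b)\to-\tau$ as $b\downarrow0$.*

**PROPOSITION 3.3.** *Let $2<\alpha\le p^*$ and $c_0>0$. There is a probability density $f$ with mean zero and $\sigma^2\tau\ge c_0^2$ such that $\inf_{[-1,1]}f>0$, $f(t)=O(|t|^{-1-\alpha})$ as $|t|\to\infty$, and $t^{1+\alpha}f(t)$ has a positive limit as $t\to+\infty$.*

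**PROPOSITION 3.4.** (i) *If $E(X^+)^{p^*}<\infty$, then $\limsup_{b\downarrow0}|M(b)-1|/b^4\ge EX^4/12$.*

(ii) *If $E|X|^p<\infty$ with $p^*<p\le4$, then $m^*(b)\ge cb^{p(4-p^*)/(p-p^*)}$ for all small $b>0$.*

**PROPOSITION 3.5.** *Let $p^*\le p<4$ and $\vartheta>1/2-\gamma(p)$. There are a distribution with $E|X|^p<\infty$ and integers $n_k\to\infty$ such that $n_k\,m^*(n_k^{-\vartheta})\to0$.*

PROOF OF THEOREM 2.1. Proposition 3.2 and (3.3) give $\beta_n^2(\varepsilon)\ln n\to\tau$ for every $\varepsilon>0$. Now apply Proposition 3.1. □

PROOF OF THEOREM 2.2. Take $f$ from Proposition 3.3. Its value of $\sigma^2\tau$ is finite by Proposition 3.2. Mix it with the unit mass at zero, giving weight $\theta\in(0,1]$ to $f$. This multiplies $\sigma^2$ and $M-1$ by $\theta$ and leaves $\tau$ unchanged. A suitable $\theta$ gives $\sigma\sqrt\tau=c_0$, and (2.3) holds. The last assertion follows from (2.1). □

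PROOF OF THEOREM 2.3. Let $0<L<EX^4/12$ and $\varepsilon_2>\varepsilon$. By Proposition 3.4(i), there are $b_k\downarrow0$ with $|\ln M(b_k)|\ge Lb_k^4$. For $n_k=\lceil\varepsilon_2/(Lb_k^4)\rceil$ we get

$$\beta_{n_k}(\varepsilon_2)\le b_k\sim\big(\varepsilon_2/(Ln_k)\big)^{1/4}.$$

Apply Proposition 3.1, and let $\varepsilon_2\downarrow\varepsilon$ and $L\uparrow EX^4/12$ to obtain (2.4). The assertion about zones follows on letting $\varepsilon\downarrow0$. □

PROOF OF COROLLARY 2.1. Part (i) follows from Theorem 2.1 and from Theorem 2.2 with $\alpha=p^*$ and $c_0$ large. In part (ii), necessity follows from Theorem 2.3, and sufficiency from (1.3) with $P(X=\pm1)=1/2$. □

PROOF OF THEOREM 2.4. For $p=p^*$ the upper bound is contained in Theorem 2.1. For $p>p^*$, Proposition 3.4(ii) and (3.3) give $\beta_n(\varepsilon)=O(n^{\gamma(p)-1/2})$, and Proposition 3.1 applies.

For $p=4$ the converse follows from (1.3). For $p<4$, use Proposition 3.5 with $\gamma<1/2-\vartheta<\gamma(p)$. For every $\varepsilon$ we eventually have $\beta_{n_k}(\varepsilon/2)\ge n_k^{-\vartheta}$, and hence $z_{n_k}(\varepsilon)>n_k^\gamma$. □

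## 4. Preliminary lemmas

Define

$$g(u)=G(u)-1-u,\qquad h(u)=g(u)+u^3/3,\qquad H(u)=3g(u)-ug'(u).$$

Then $|g(u)|\le C\min(|u|^3,|u|)$ and $|h(u)|\le C\min(u^4,|u|^3)$, and $h(u)\sim-u^4/12$ at zero. Direct differentiation gives

$$H(u)=(3-u+u^2)G(u)-3-2u,\qquad H''(u)=u^2(u^2-3u+1)G(u), \tag{4.1}$$

with $H(0)=H'(0)=0$. In particular, $H(u)\sim u^4/12$ at zero. For $1<p<4$, put

$$J(p)=\int_0^\infty H(u)u^{-1-p}\,du.$$

**LEMMA 4.1.** (i) *There is $u_0>0$ such that $H>0$ on $(-\infty,u_0)\setminus\{0\}$ and $H<0$ on $(u_0,\infty)$.*

(ii) *Equation (2.2) has exactly one root $p^*$ in $(1,4)$, and $p^*>3$. Moreover, $J(p^*)=0$ and $J<0$ on $(1,p^*)$.*

(iii) *The function $q(u)=-g(u)/u^3$, with $q(0)=1/3$, is continuous, positive and bounded.*

(iv) *The function $K(u)=-\int_0^1h(su)s^{-1-p^*}ds$ is positive for $u\ne0$, and $K(u)\sim u^4/(12(4-p^*))$ at zero.*

PROOF. (i) By (4.1), $H$ is strictly convex on $(-\infty,0]$, and so is positive on $(-\infty,0)$. On $(0,\infty)$ the signs of $H''$ are $+,-,+$. Thus $H'$ rises from 0, then falls, and then rises to its limit $-2$. So $H'$ changes sign exactly once there. Since $H(u)\to-\infty$, the same is true of $H$.

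(ii) Two integrations by parts show that the integral in (2.2) equals $p(p-1)J(p)$. It tends to $+\infty$ as $p\uparrow4$. At $p=3$ it equals $-2$, because $(u^2-3u+1)G(u)$ is the derivative of $(2-u)G(u)$. Finally,

$$u_0^pJ(p)=\int_0^\infty H(u)(u_0/u)^p\,\frac{du}u$$

is strictly increasing in $p$, by (i).

(iii) We have $q'(u)=H(u)/u^4$. Hence $q$ increases on $(-\infty,u_0)$ and decreases on $(u_0,\infty)$. Also $q(\pm\infty)=0$.

(iv) Since $h(u)=-u^3(q(u)-1/3)$, the function $h$ is negative on $(-\infty,0)$. On $(0,\infty)$ it changes sign exactly once, from negative to positive. From $H=3h-uh'$ we obtain

$$(3-p^*)\int_0^\infty h(v)v^{-1-p^*}dv=J(p^*)=0.$$

Therefore $\int_0^uh(v)v^{-1-p^*}dv<0$ for every $u>0$. This proves that $K$ is positive on both half-lines. Its behavior at zero follows from that of $h$. □

The next lemma is a weak form of the theorem of Ahlfors and Heins (1949); see also Boas [(1954), Chapter 7]. We include a short proof.

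**LEMMA 4.2.** *Let $F\not\equiv0$ be continuous on $\{\operatorname{Re}w\ge0\}$ and analytic in the interior, with $|F|\le1$. Then $\tau_F=-\limsup_{r\to\infty}r^{-1}\ln|F(r)|$ lies in $[0,\infty)$, and*

$$\liminf_{R\to\infty}R^{-1}\ln\sup_{r\ge R}|F(r)|\ge-\tau_F. \tag{4.2}$$

PROOF. Let $0<t<\tau_F$. The function $F(w)e^{tw}$ is of exponential type and is bounded on the positive real axis and on the imaginary axis. The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, shows that its modulus is at most 1. As $F\not\equiv0$, it follows that $\tau_F<\infty$. It also follows that $F_0(w)=F(w)e^{\tau_Fw}$ satisfies

$$|F_0|\le1,\qquad \limsup_{r\to\infty}r^{-1}\ln|F_0(r)|=0.$$

Fix $\delta>0$. Let $v$ be the harmonic measure of $[1,1+\delta]$ in the right half-plane slit along this segment. By Hopf's lemma, $v(t)\ge c_\delta t$ for $0<t\le1/2$, with $c_\delta>0$. Write $\Lambda(R)=\ln\max_{[R,(1+\delta)R]}|F_0|\le0$. For $R\ge2r$, the two-constants theorem gives

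$$\ln|F_0(r)|\le v(r/R)\Lambda(R)\le c_\delta\,r\,\Lambda(R)/R.$$

Hence $\liminf\Lambda(R)/R\ge\ln|F_0(r)|/(c_\delta r)$ for every $r>0$, and so $\Lambda(R)/R\to0$. The left side of (4.2) is therefore at least $-(1+\delta)\tau_F$. Let $\delta\downarrow0$. □

## 5. Proof of Proposition 3.1

By scaling, we may assume $\sigma=1$. We use the linearization and the conjugate measure of Jing, Shao and Wang (2003). We also use their Lemma 8.1, which in our setting states that, for $x\ge2$,

$$P(S_n\ge xV_n,\ V_n^2\ge9n)\le2\exp(-x^2+A\Delta_{n,x}), \tag{5.1}$$

where $A$ is an absolute constant. As in Wang (2011), we keep the exponential transform in the approximation without expanding it. Put

$$y_n(b)=\big(nE[(bX)^2G(bX)]/M(b)\big)^{1/2}.$$

This function is continuous, $y_n(0)=0$, and $y_n(b)/(\sqrt n\,b)\to1$ as $b\downarrow0$, uniformly in $n$.

**LEMMA 5.1.** *Let $b=b_n>0$ satisfy $b\to0$, $nb^2\to\infty$ and $\sqrt nM'(b)\to0$. Then $\rho_n(y_n(b))\sim M(b)^n$.*

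PROOF. Write $x=y_n(b)$, $\eta=\eta(b)$ and $Y_i=bX_i$, and set

$$W=\sum_{i=1}^n\Big(Y_i-\frac{Y_i^2}2\Big),\quad U=\sum_{i=1}^nY_i^2,\quad D=W-\frac{x^2}2,\quad R=\frac{(\sqrt U-x)^2}2.$$

Then $\{S_n\ge xV_n\}=\{D\ge-R\}$. Let $dQ=M(b)^{-n}e^W\,dP$. Under $Q$ the $Y_i$ are i.i.d., and for every event $B$,

$$P(B)=M(b)^ne^{-x^2/2}E_Q(e^{-D};B). \tag{5.2}$$

The inequality $(|u|^3+u^6)e^{2u^2/5}G(u)\le C\min(u^2,|u|^3)$ gives

$$nE_Q(|Y_1|^3+Y_1^6)e^{2Y_1^2/5}\le C\eta x^2. \tag{5.3}$$

By the choice of $x$, the hypotheses and (5.3),

$$E_QU=x^2,\qquad E_QD=\frac{nbM'(b)}{M(b)}=o(x),\qquad \operatorname{Var}_QD\sim x^2.$$

By (5.3) again, the error in the Berry–Esseen inequality for $W$ under $Q$ is at most $C\eta/x$. Thus, for every interval $I$,

$$Q(W\in I)\le C(|I|+\eta)/x, \tag{5.4}$$

and $xQ(0\le D\le t)\to t/\sqrt{2\pi}$ for each $t>0$. Dominated convergence yields

$$E_Q(e^{-D};D\ge0)=\int_0^\infty e^{-t}Q(0\le D\le t)\,dt\sim\frac1{\sqrt{2\pi}\,x}.$$

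Hence $P(D\ge0)\sim M(b)^n(1-\Phi(x))$. It remains to show that $P(-R\le D<0)$ is of smaller order. We split this event according to the size of $U$.

CASE 1: $U>10x^2$. For large $n$ this implies $V_n^2\ge9n$. Since $\Delta_{n,x}=o(x^2)$ and $M(b)^n=e^{o(x^2)}$, this part is negligible by (5.1).

In the other two cases it suffices, by (5.2), to bound the corresponding part of $E_Q(e^{-D};-R\le D<0)$ by $o(1/x)$. From (5.3) and $e^y\le1+y+y^2e^{y^+}/2$, we have

$$E_Qe^{\theta(U-E_QU)}\le\exp(C\eta x^2\theta^2),\qquad \theta\le2/5. \tag{5.5}$$

CASE 2: $|U-x^2|>x^2/10$ and $U\le10x^2$. Note that

$$R=|U-x^2|\,\frac{|\sqrt U-x|}{2(\sqrt U+x)}.$$

If $U>x^2$, then $R\le0.3(U-x^2)\le0.4(U-x^2)-0.01x^2$. If $U<x^2$, then $R\le(x^2-U)/2\le(x^2-U)-0.05x^2$. By (5.5) with $\theta=2/5$ and $\theta=-1$, the contribution is at most $2\exp(-0.01x^2+C\eta x^2)=o(1/x)$.

CASE 3: $|U-x^2|\le x^2/10$. Divide the indices into two blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and write $U=U_1+U_2$ and $W=W_1+W_2$ accordingly. The proofs of (5.4) and (5.5) apply to each $W_j$ and $U_j$. Put

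$$Z_j=\min\big(|U_j-E_QU_j|/x,\ x/10\big).$$

In the present case, $R\le(U-x^2)^2/(2x^2)\le2\max_jZ_j^2$. Conditioning on block $j$ and using (5.4) for the other block, we bound the contribution by

$$\sum_{j=1}^2E_Q\big(e^{2Z_j^2};-2Z_j^2\le D<0\big)\le\frac Cx\sum_{j=1}^2E_Q(Z_j^2+\eta)e^{2Z_j^2}. \tag{5.6}$$

By (5.3), $E_QZ_j^2\le C\eta\to0$. For $0<t\le x/10$, take $\theta=\pm4t/x$ in (5.5). For large $n$ this gives

$$Q(Z_j\ge t)\le2e^{-4t^2+C\eta t^2}\le2e^{-3t^2},$$

and the left side is zero for larger $t$. Thus $(Z_j^2+1)e^{2Z_j^2}$ is uniformly integrable, and (5.6) is $o(1/x)$. □

Now fix $\varepsilon>0$, and write $\beta_n=\beta_n(\varepsilon)$ and $\bar y_n=y_n(\beta_n)\sim\sqrt n\beta_n$. Suppose that $b=b_n\le\beta_n$ and $nb^2\to\infty$. For fixed $T>0$, Taylor's formula between $b-T/\sqrt n$ and $b$, together with (3.1), gives

$$\sqrt n\,|M'(b)|\le 2n\,m^*(\beta_n)/T+CT\eta(\beta_n).$$

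By (3.3), the right side tends to $2\varepsilon/T$. As $T$ is arbitrary, Lemma 5.1 applies, and

$$\ln\rho_n(y_n(b))=n\ln M(b)+o(1). \tag{5.7}$$

Every point of $[0,\bar y_n]$ has the form $y_n(b)$ with $b\le\beta_n$. Along any subsequence on which such points tend to infinity, (5.7) holds. Along any subsequence on which they stay bounded, $\rho_n\to1$ by the central limit theorem and the law of large numbers. Therefore

$$\limsup_{n\to\infty}\sup_{0\le x\le\bar y_n}|\ln\rho_n(x)|\le\varepsilon,\qquad |\ln\rho_n(\bar y_n)|\to\varepsilon.$$

The first relation with $\varepsilon_1$ in place of $\varepsilon$, and the second with $\varepsilon_2$, prove the proposition. □

## 6. Proof of Proposition 3.2

For $\operatorname{Re}w\ge0$, let $y=1+\sqrt w=y_1+iy_2$, with the principal square root. Then $y_1-|y_2|\ge1$. By (3.2),

$$|M(1/y)|\le\exp\Big(\frac{y_1^2}{2(y_1^2-y_2^2)}\Big)\le e^{y_1/2}.$$

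Hence $F(w)=\frac12e^{-y/2}(M(1/y)-1)$ satisfies the assumptions of Lemma 4.2.

Let $r\to\infty$ and $b=1/(1+\sqrt r)$. Then $r\sim b^{-2}$ and

$$|F(r)|\le|M(b)-1|=e^{o(r)}|F(r)|.$$

So $\tau=\tau_F\in[0,\infty)$, and (4.2) gives $\liminf b^2\ln m^*(b)\ge-\tau$.

For the reverse inequality, let $0<t<\tau$. By the definition of $\tau$, $|M(b)-1|\le e^{-t/b^2}$ for all small $b$. The right side increases with $b$, so it also bounds $m^*(b)$. If $\tau=0$, use $m^*\le1$ instead. In either case $\limsup b^2\ln m^*(b)\le-\tau$. □

## 7. Proof of Proposition 3.3

For a centered distribution, $M(b)-1=Eg(bX)$. We first find a positive function that is orthogonal to every dilate of $g$. It has a nonintegrable pole at zero. We then remove the pole by subtracting a function with high frequencies only. This second step is in the spirit of the classical examples of characteristic functions that agree on an interval [Feller (1971), Chapter XV].

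For $t\ne0$, define

$$\lambda(t)=\frac1t\int_1^\infty H(-s/t)s^{-1-\alpha}\,ds,\qquad \ell(t)=\frac{c_2}{t^2}-\frac{c_1}t,$$

where $c_2=2/(\alpha-1)$ and $c_1=3/\alpha$.

**LEMMA 7.1.** (i) *The function $\lambda$ is positive and continuous on $\mathbb R\setminus\{0\}$. For $|t|\ge1$ we have $c|t|^{-5}\le\lambda(t)\le C|t|^{-1-\alpha}$, and $t^{1+\alpha}\lambda(t)$ has a positive limit as $t\to+\infty$.*

(ii) *$\lambda(t)-\ell(t)\to0$ as $t\to0$.*

(iii) *$\int_{\mathbb R}g(bt)\lambda(t)\,dt=0$ for every $b>0$.*

PROOF. (i) For $t>0$, a change of variable gives

$$t^{1+\alpha}\lambda(t)=\int_{1/t}^\infty H(-v)v^{-1-\alpha}dv.$$

By Lemma 4.1(i), this is positive and increases to a finite limit. Similarly,

$$t^{1+\alpha}\lambda(-t)=-\int_{1/t}^\infty H(v)v^{-1-\alpha}dv=-J(\alpha)+\int_0^{1/t}H(v)v^{-1-\alpha}dv.$$

The middle expression is positive if $1/t\ge u_0$. Since $\alpha\le p^*$, we have $J(\alpha)\le0$, so the last expression is positive if $1/t\le u_0$. For large $t$ it lies between $ct^{\alpha-4}$ and $C$.

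(ii) By (4.1), $H(u)=-2u-3+O(e^{-|u|})$. Substitute this in the definition of $\lambda$.

(iii) Integration by parts gives

$$t\lambda(t)=g(-1/t)+(3-\alpha)\int_1^\infty g(-s/t)s^{-1-\alpha}ds. \tag{7.1}$$

For $s>0$, consider

$$I(s)=\int_{\mathbb R}g(bt)\,g(-s/t)\,\frac{dt}t.$$

Since $|g(u)|\le Cu^2\min(|u|,|u|^{-1})$, the integral of the absolute value is at most $C(bs)^2$. The substitution $t\mapsto-s/(bt)$ preserves $dt/|t|$, interchanges the two factors $g$, and reverses the sign of $t$. Hence $I(s)=-I(s)=0$. As $\alpha>2$, Fubini's theorem and (7.1) complete the proof. □

Let $\kappa=-(\pi c_2)^{-1}\,\mathrm{p.v.}\!\int t\lambda(t)\,dt$. The principal value at zero exists by Lemma 7.1. Put

$$\omega(z)=\frac{e^{iz}}{(1-iz)^4},\qquad \psi(z)=\frac{(1+i\kappa)\,\omega(z)}{1-i\kappa(1-\omega(z))}.$$

For $\operatorname{Im}z\ge0$ we have $|\omega(z)|\le e^{-\operatorname{Im}z}(1+|z|^2)^{-2}$. As a function of $\omega$, the denominator of $\psi$ has no zero in the closed unit disc. Hence $\psi$ is analytic in a neighborhood of the closed upper half-plane, and on that half-plane

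$$|\psi(z)|\le Ce^{-\operatorname{Im}z}(1+|z|^2)^{-2},\qquad \psi(0)=1+i\kappa. \tag{7.2}$$

For real $t$, let $\chi(t)=\operatorname{Re}\psi(t)$. Taking real parts in the identity

$$\psi=1+i\kappa-\frac{(1+\kappa^2)(1-\omega)}{1-i\kappa(1-\omega)}$$

gives $1-\chi=(1+\kappa^2)(1-\operatorname{Re}\omega)/|1-i\kappa(1-\omega)|^2$. The function $\operatorname{Re}\omega(t)$ is smooth and even, equals 1 at zero, and is at most $(1+t^2)^{-2}$ in absolute value. Therefore

$$c\min(1,t^2)\le1-\chi(t)\le C\min(1,t^2). \tag{7.3}$$

For $a\ge1$, set $f_a(0)=1$ and, for $t\ne0$,

$$f_a(t)=\lambda(t)-\ell(t)\chi(at)=\big(\lambda(t)-\ell(t)\big)+\ell(t)\big(1-\chi(at)\big).$$

We show that $f=f_a/\int f_a$ has the required properties when $a$ is large. The constants below do not depend on $a$.

*Positivity and variance.* By (7.3) and Lemma 7.1(ii), there is $\delta\in(0,1)$, independent of $a$, such that

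$$c\min(a^2,t^{-2})\le f_a(t)\le C\min(a^2,t^{-2}),\qquad 0<|t|\le\delta.$$

For $|t|\ge\delta$ and large $a$, (7.2) and Lemma 7.1(i) give

$$|f_a(t)-\lambda(t)|\le Ca^{-4}|t|^{-5}\le\lambda(t)/2.$$

Thus $f$ is a probability density with $\inf_{[-1,1]}f>0$. It has the stated tails, because $\alpha<4$. Moreover, $\int f_a\le Ca$ and $\int t^2f_a\ge c$, so $\int t^2f\ge c/a$.

*The mean.* By (7.2) and Cauchy's theorem,

$$\int\psi(at)\,dt=0,\qquad \mathrm{p.v.}\!\int\psi(at)\,\frac{dt}t=i\pi(1+i\kappa).$$

Hence $\int tf_a(t)\,dt=\mathrm{p.v.}\!\int t\lambda(t)\,dt+\pi c_2\kappa=0$.

*Flatness.* Since the mean is zero, Lemma 7.1(iii) gives

$$(M(b)-1)\int f_a=-\operatorname{Re}\int_{\mathbb R}g(bt)\ell(t)\psi(at)\,dt.$$

The function $g(bz)\ell(z)$ is entire, because $g$ vanishes to third order at zero. Let $0<b\le1$ and $z=t+iy$, with $y\ge0$ and $|z|\ge1$. Then $|G(bz)|\le e^{1/2}e^{b^2y^2/2}$, and so

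$$|g(bz)\ell(z)\psi(az)|\le Ce^{b^2y^2/2-ay}(1+t^2)^{-2}.$$

We may therefore move the line of integration to $y=a/b^2$. This yields

$$|M(b)-1|\int f_a\le Ce^{-a^2/(2b^2)}.$$

Thus $\tau\ge a^2/2$ and $\sigma^2\tau\ge ca$, which exceeds $c_0^2$ for large $a$. □

## 8. Proof of Proposition 3.4

By Lemma 4.1(iii),

$$\frac{1-M(b)}{b^3}=EX^3q(bX). \tag{8.1}$$

If $E|X|^3<\infty$, the right side tends to $EX^3/3$ as $b\downarrow0$. If $E(X^+)^3<\infty=E(X^-)^3$, it tends to $-\infty$, by dominated convergence on $\{X>0\}$ and Fatou's lemma on $\{X<0\}$.

The exponent in (ii) is at least 4. So both assertions follow from (8.1) unless $E|X|^3<\infty$ and $EX^3=0$, which we now assume. Then $M(b)-1=Eh(bX)$, and

$$\int_0^1\big(1-M(sb)\big)s^{-1-p^*}ds=EK(bX). \tag{8.2}$$

To justify the interchange of integrals, note that $-h(sbX)\ge0$ on $\{X\le0\}$. On $\{X>0\}$ we have $\int_0^1|h(sbX)|s^{-1-p^*}ds\le C(bX)^{p^*}$, which is integrable. By Lemma 4.1(iv) and Fatou's lemma,

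$$\liminf_{b\downarrow0}\frac{EK(bX)}{b^4}\ge\frac{EX^4}{12(4-p^*)}. \tag{8.3}$$

If $|M(b)-1|\le Lb^4$ for all small $b$, then the left side of (8.2) is at most $Lb^4/(4-p^*)$. Comparison with (8.3) gives $L\ge EX^4/12$. This proves (i).

Under the assumptions of (ii), $|M(t)-1|=|Eh(tX)|\le Ct^p$. For small $b$, (8.2) and (8.3) now give

$$cb^{4-p^*}\le\int_0^b|1-M(t)|\,t^{-1-p^*}dt\le C\int_0^\infty\min\big(t^p,m^*(b)\big)\,t^{-1-p^*}dt\le C\,m^*(b)^{(p-p^*)/p}.$$

This proves (ii). □

## 9. Proof of Proposition 3.5

For a finite signed measure $\mu$, write $m_\mu(b)=\int(G(bt)-1)\,\mu(dt)$. Note that $|G-1|\le1$, and that mass at zero does not affect $m_\mu$. Call a finite positive measure *balanced* if it has bounded support and its first and third moments vanish.

**LEMMA 9.1.** *Let $p$ and $\vartheta$ be as in Proposition 3.5, and let $\mu$ be balanced. For all large $n$ there are balanced measures $\nu_n$ such that*

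$$\int(1+|t|^p)\,\nu_n(dt)\to0,\qquad n\sup_{0\le b\le n^{-\vartheta}}|m_{\mu+\nu_n}(b)|\to0.$$

PROOF. Choose $r>0$ with $r(p-p^*)<4-p$ and $\vartheta(4+rp^*)>1$. If $p=p^*$, any large $r$ will do. If $p>p^*$, the choice is possible because $4+rp^*$ equals $1/(1/2-\gamma(p))$ at $r=(4-p)/(p-p^*)$.

Next take $d\in(0,1)$ so small that, with $B=4+rp^*-2d$,

$$r(p-p^*)+d<4-p,\qquad \vartheta B>1.$$

Fix an integer $N\ge4$ with $N(\vartheta-1/B)>1$, and put

$$s=n^{1/B},\qquad w=s^{d-4},\qquad L=s^r.$$

Uniformly in $b\le n^{-\vartheta}$, we then have

$$(bs)^N=o(1/n),\qquad wL^{-p^*}=s^{-d}/n=o(1/n). \tag{9.1}$$

Let $f$ be a density from Proposition 3.3 with $\alpha=p^*$. Then $m_f(b)=O(b^N)$ as $b\downarrow0$, and the third moment of $f$ vanishes by (8.1). We modify $f$ in two ways.

First, let $P_n$ be the polynomial of degree at most $N$ determined by

$$\int_{-1}^1t^jP_n(t)\,dt=\begin{cases}0,&0\le j\le3,\\ -w^{-1}s^{-j}\int t^j\,\mu(dt),&4\le j\le N.\end{cases}$$

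The right sides are $O(s^{-d})$. So $P_n\to0$ uniformly on $[-1,1]$, and $f+P_n>0$ there for large $n$.

Second, let $\xi_n$ be a positive measure on $\{\pm L,\pm2L\}$ with the same first and third moments as $f(t)I_{\{|t|>L\}}\,dt$. To obtain it, solve the two linear equations for signed masses at $L$ and $2L$, and replace a negative mass by its absolute value at the opposite point. The two moments are $O(L^{1-p^*})$ and $O(L^{3-p^*})$, so $\xi_n$ has total mass $O(L^{-p^*})$.

Let $\nu_n$ be $w$ times the image under $t\mapsto st$ of the balanced measure

$$f(t)I_{\{|t|\le L\}}\,dt+P_n(t)I_{\{|t|\le1\}}\,dt+\xi_n(dt).$$

By the choice of $d$,

$$\int(1+|t|^p)\,\nu_n(dt)=O(ws^pL^{p-p^*}\ln L)\to0.$$

Furthermore,

$$m_{\mu+\nu_n}(b)=\Big[m_\mu(b)+w\int_{-1}^1(G(bst)-1)P_n(t)\,dt\Big]+w\,m_f(bs)+O(wL^{-p^*}).$$

Expand $G-1$ to order $N$ in the bracket. There is no quadratic term, since $G''(0)=0$. The terms of orders 1 and 3 vanish, and those of orders $4,\dots,N$ cancel by the choice of $P_n$. So the bracket is $O((bs)^N)$, as is $w\,m_f(bs)$. The lemma follows from (9.1). □

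Let $\mu_0$ be the uniform distribution on $\{-1,0,1\}$, and let $n_0=1$. Given $\mu_{k-1}$ and $n_{k-1}$, put $\zeta_k=2^{-k-2}/n_{k-1}$. Lemma 9.1 provides $n_k>n_{k-1}$ and a balanced measure $\nu^{(k)}$ such that

$$\int(1+|t|^p)\,\nu^{(k)}(dt)\le\zeta_k,\qquad n_k\sup_{0\le b\le n_k^{-\vartheta}}|m_{\mu_{k-1}+\nu^{(k)}}(b)|\le\zeta_k.$$

Set $\mu_k=\mu_{k-1}+\nu^{(k)}-\nu^{(k)}(\mathbb R)\delta_0$, where $\delta_0$ is the unit mass at zero. Since $\sum\zeta_k\le1/4<1/3$, each $\mu_k$ is a balanced probability measure.

The $\mu_k$ converge in total variation, with weight $1+|t|^p$, to a nondegenerate distribution with mean zero and $E|X|^p<\infty$. For this distribution,

$$n_k\,m^*(n_k^{-\vartheta})\le\zeta_k+n_k\sum_{j>k}\zeta_j\le2^{-k-1}.$$

This proves Proposition 3.5. □
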